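# DUALITY IN VECTOR OPTIMIZATION WITHOUT PARTIAL QUASICONCAVITY

Claude

*Autonomous unpublished manuscript*

## Finite-Dimensional Spaces of Continuous Multipliers

The $T_2$-dual of Tran Quoc Chien uses affine multipliers and is exact for vector quadratic fractional programs above a threshold. It is shown that, for at least three objectives on a feasible set of dimension at least two, no finite-dimensional space of continuous multipliers fixed in advance on that set removes the threshold. In contrast, finitely many fixed functions of the objective values do remove it, for all continuous objectives without plateaus. For $q\ge3$ objectives and functions of class $C^j$, at least $(j+2)^{q-1}$ of them are needed, and for odd $j$ a number $(j+2)^{q-1}+O(q^5(j+2)^{q-2})$ suffices.

### 1. $T_2$-DUALITY WITH NONLINEAR MULTIPLIERS

Throughout, $\mathscr D\subset R^n$ is nonempty and convex, and $F=[f_1,\dots,f_q]$, $q\ge2$, is continuous on $\mathscr D$. Inequalities between vectors, including strict ones, hold in every coordinate, and $\mathbf 1=(1,\dots,1)$. The symbols $\operatorname{Sup}^w$ and $\operatorname{Inf}^w$ denote the weakly maximal and weakly minimal points of the closure of a set. The primal program is

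$$\text{find}\quad \operatorname{Sup}^w\,(F(\mathscr D)-R^q_+)=S. \tag{1.1}$$

Equivalently, $S$ consists of the weakly minimal points of the closed set

$$U=\{y\in R^q\mid \text{no } x\in\mathscr D \text{ satisfies } F(x)>y\}.$$

In particular $U\cap F(\mathscr D)\subset S$.

Let $V$ be a linear space of continuous functions on $\mathscr D$, called *multipliers*. Denote by $\mathscr D_V^*$ the set of all $p=(p_1,\dots,p_q)\in V^q$ such that

(i) $p_1+\dots+p_q\ge0$ on $\mathscr D$,

(ii) the common zero set of $p_1,\dots,p_q$ has empty interior in $\mathscr D$.

With $\sup\emptyset=-\infty$, put

$$\mathscr S_k(p_k)=\sup\{f_k(x)\mid x\in\mathscr D,\ p_k(x)>0\},\qquad \Phi(p)=[\mathscr S_1(p_1),\dots,\mathscr S_q(p_q)],$$

$$U_V=\{y\in R^q\mid y\ge\Phi(p)\text{ for some }p\in\mathscr D_V^*\}.$$

The *$T_2$-dual with multipliers in $V$* is the program

$$\text{find}\quad \operatorname{Inf}^w U_V=I. \tag{1.2}$$

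We write $M$ for the set of weakly minimal points of $U_V$ itself. Note that $y\ge\Phi(p)$ means

$$p_k(x)\le0\quad\text{whenever}\quad f_k(x)>y_k,\qquad k=1,\dots,q. \tag{1.3}$$

These conditions are linear in $p$, and each involves only one objective.

**Remark.** The dual of [1, Section 6] uses $p_k(x)=\langle l^k,x\rangle-\lambda_k$, where $\sum l^k=0$, $\sum\lambda_k\le0$, and some $p_k$ is positive somewhere on $\mathscr D$. Such tuples satisfy (i) and (ii).

**Theorem 1.1.** (Weak Duality Principle.) We have $U_V\subset U$.

Proof. We argue as in [1, Theorem 6.2]. If $F(x)>y\ge\Phi(p)$, then by (1.3) all $p_k$ are nonpositive near $x$. By (i) they all vanish there, contrary to (ii). □

If $U_V=U$, then $S=M=I$, so there is no gap and the dual values are attained. For the negative results we shall use only the implication

$$y\in I\ \Rightarrow\ y+\varepsilon\mathbf 1\in U_V\quad\forall\varepsilon>0. \tag{1.4}$$

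### 2. INTRODUCTION TO FRACTIONAL PROGRAMMING BELOW THE THRESHOLD

Following [1, Section 9], we call (1.1) a *Vector Quadratic Fractional Program* (V.Q.F.P.) if $f_k=N_k/D_k$, where $N_k$ is concave, $D_k$ is convex and positive on $\mathscr D$, and both are polynomials of degree at most two. Put $r_k=-\infty$ if $D_k$ is affine and $r_k=0$ otherwise. By [1, Theorem 9.1], for the affine dual the sets $S$, $M$, $I$ coincide in the region $y>r$. We ask whether a larger, still finite-dimensional, space of multipliers can remove this restriction. For two objectives it can.

**Theorem 2.1.** For a V.Q.F.P. with $q=2$ and the space $V$ of polynomials of degree at most two, $U_V=U$.

Proof. Let $y\in U$ and $g_k=N_k-y_kD_k$. Then $\min(g_1,g_2)\le0$ on $\mathscr D$, so $p=(g_2-g_1,\,g_1-g_2)$ satisfies (i) and (1.3). It satisfies (ii) unless $g_1=g_2$ on $\mathscr D$. In that case $g_1\le0$ on $\mathscr D$, and we take $p=(1,-1)$. □

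Several approaches to nonconvex problems are known. General duality theory [2] uses infinite-dimensional classes of functions, and the separating functionals of Gerth and Weidner [3] depend nonlinearly on the point $y$. Under regularity assumptions, powers of the objectives convexify the frontier [4]. However, Kannai and Mantel [5] found attainable sets in $R^3$ that no rescaling of the coordinates makes convex. Polynomial schemes such as [6] approximate the solution set as the degree grows.

The closest lower bounds known to us concern other kinds of certificates. They bound the degree of sum-of-squares representations of a product of two constraints [7], or the complexity of representing an intersection by a single inequality in a growing number of Boolean variables [8], [9].

Our lower bounds hold for arbitrary spaces of continuous functions. In Section 3 we prove that Theorem 2.1 has no analogue for $q\ge3$, even in the plane, whichever finite-dimensional $V$ is fixed on $\mathscr D$. In Section 4 we obtain an exact finite-dimensional dual, for objectives without plateaus, by composing fixed functions with $F$. In Section 5 we show that for $q\ge3$ and odd orders of smoothness its dimension is optimal up to a factor polynomial in $q$.

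Three ideas are borrowed. The curve used in Section 4 is a quasi-helix, due to Kahane [10] (see also Assouad [11]). Adding approximate sign functions and clearing their denominators is the device of Beigel, Reingold and Spielman [12]. The elimination of ridge functions by differences in Lemma 3.3 is classical, see [13].

### 3. MULTIPLIERS DEPENDING ON THE DECISION VARIABLES

A *box* is a product of nondegenerate compact intervals. A space of functions is *rigid* on a box if every member that vanishes on a sub-box vanishes on the whole box. Rigidity passes to subspaces and to sub-boxes. When working on a box, we identify functions with their restrictions to it.

For a space $V$ of functions on $\Omega\times B$, its *slice* at $a\in\Omega$ is the space $\{p(a,\cdot)\mid p\in V\}$ of functions on $B$. A set is *residual* if it contains a countable intersection of dense open sets.

**Lemma 3.1.** Let $V$ be a finite-dimensional space of continuous functions on a box $\Omega\times B$.

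(a) There is a sub-box on which $V$ is rigid.

(b) There is a sub-box $\Omega'\times B'$ on which all slices have the same dimension, and on which the slices are rigid for a residual set of $a\in\Omega'$.

Proof. For (a), take a sub-box on which the restriction of $V$ has the least dimension.

For (b), let $d(a,B')$ be the dimension of the slice at $a$ restricted to $B'$. It is lower semicontinuous in $a$. Choose $\Omega'\times B'$ so that $d=\max_{a\in\Omega'}d(a,B')$ is least. For each box $B''\subset B'$, the set $\{a\in\Omega'\mid d(a,B'')=d\}$ is open in $\Omega'$, and it is dense by minimality. Intersect these sets over all $B''$ with rational vertices. At every point of the intersection the slice is rigid. Finally shrink $\Omega'$ so that $d(a,B')=d$ throughout. □

Let $2\le m\le n$ and $y\in R^m$, and write $t_k=u_k-y_k$ for $u\in R^n$, $k\le m$. We say that $(p_1,\dots,p_m)$ *solves the system $\Sigma(y)$* on a set if, on that set,

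$$\begin{aligned}&p_k\le0&&\text{where } t_k>0\quad(k=1,\dots,m),\\ &p_1+\dots+p_m\ge0&&\text{where one } t_k \text{ is negative and the others are positive.}\end{aligned} \tag{3.1}$$

The regions in (3.1) are open. Hence the system is preserved under simultaneous limits of $p$ and $y$.

**Lemma 3.2.** Let $J\times B\subset R\times R^{n-1}$ be a box whose interior meets $\{t=0\}$, and let $W$ be rigid on $B$. If $c\in W^m$, $s\ge0$ is an integer, and $t_1^s\,c$ solves $\Sigma(y)$ on $J\times B$, then $c=0$.

Proof. Let $s$ be even, and consider the part of $B$ where $t_2,\dots,t_m>0$. Taking $t_1>0$ shows that all $c_k\le0$ there. Taking $t_1<0$ shows that $\sum c_k\ge0$. Thus $c$ vanishes on a sub-box, and $c=0$.

Let $s$ be odd. For $k\ge2$, the two signs of $t_1$ give $c_k=0$ where $t_k>0$, so $c_k=0$ on $B$. Where only $t_2$ is negative and the other $t_k$ are positive, (3.1) now gives $c_1\le0\le c_1$. Hence $c_1=0$ too. □

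The next lemma supplies a substitute for a Taylor polynomial, although no differentiability is assumed.

**Lemma 3.3.** Let $V$ be a finite-dimensional space of continuous functions, rigid on a box $Q\subset R^n$, $n\ge2$. Put $B=[-1,1]^{n-1}$. There are affine coordinates $(v,w)\in R\times R^{n-1}$ with $\{0\}\times B\subset\operatorname{int}Q$, and a space $W$ rigid on $B$, with the following property.

For every nonzero $p\in V^m$ there are numbers $h_\nu\to0+$, $K_\nu>0$, and a nonzero polynomial $P(\tau)$ with coefficients in $W^m$, such that

$$p(h_\nu\tau,\cdot)/K_\nu\to P(\tau)\quad\text{uniformly on }B\text{ for every rational }\tau\in[-1,1]. \tag{3.2}$$

Proof. We proceed in three steps.

(1) *Interpolation on nearby hyperplanes.* Write $x=(v,w)$. Choose boxes $\Omega\subset R^2$ and $B_0\subset R^{n-1}$ such that $(\alpha w_1+\beta,w)\in\operatorname{int}Q$ for $(\alpha,\beta)\in\Omega$, $w\in B_0$. Apply Lemma 3.1(b) to the functions

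$$((\alpha,\beta),w)\mapsto p(\alpha w_1+\beta,w),\qquad p\in V.$$

After shrinking the boxes, all slices have the same dimension $d$, and the slice $W$ at some interior point $(\alpha_0,\beta_0)$ is rigid. Replace $v$ by $v-\alpha_0w_1-\beta_0$, and change each $w_i$ affinely so that $B_0$ becomes $B$. Now $W$ is the slice at $(0,0)$.

By rigidity there are points $w^1,\dots,w^d\in B$ with $|w^i_1|\le1/10$ at which evaluation is an isomorphism $W\to R^d$. Lift a basis of $W$ to $b_1,\dots,b_d\in V$. For small $(\alpha,\beta)$ the matrix $[b_l(\alpha w^i_1+\beta,w^i)]$ is invertible, so the $b_l$ also give a basis of the slice at $(\alpha,\beta)$. Inverting this matrix, we obtain for all $p\in V$

$$p(\alpha w_1+\beta,w)=\sum_{i=1}^d L_i(\alpha,\beta;w)\,p(\alpha w_1^i+\beta,w^i). \tag{3.3}$$

Here the $L_i$ are jointly continuous, and $L_i^0=L_i(0,0;\cdot)\in W$.

(2) *A nonzero limit.* Let $p\in V^m$ be nonzero. If $p(0,\cdot)\ne0$, take $K_\nu=1$ and $P=p(0,\cdot)$.

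Otherwise, for small $h$, the maximum of $|p|$ on $[-h,h]\times B$ is positive by rigidity and is attained at a point with $v\ne0$. Replace $h$ by this $|v|$. We obtain $h_\nu\to0+$, $K_\nu>0$ and a fixed $\sigma\in\{-1,1\}$ such that $P_\nu(\tau,w)=p(h_\nu\tau,w)/K_\nu$ satisfies

$$|P_\nu|\le1\ \text{ on }[-1,1]\times B,\qquad \max_B|P_\nu(\sigma,\cdot)|=1.$$

Fix $(\alpha,\beta)$ with $|\alpha w_1^i+\beta|\le1$ for all $i$. Formula (3.3) at $(h_\nu\alpha,h_\nu\beta)$ gives, uniformly in $w$,

$$P_\nu(\alpha w_1+\beta,w)=\sum_{i=1}^d L_i^0(w)\,P_\nu(\alpha w_1^i+\beta,w^i)+o(1). \tag{3.4}$$

Take $\alpha=0$ and pass to a diagonal subsequence. Then $P_\nu(\tau,\cdot)$ converges uniformly to some $P(\tau)\in W^m$ for every rational $\tau\in[-1,1]$, and $P(\sigma)\ne0$.

(3) *The limit is a polynomial.* Fix $w\in B$ with $w_1\ge1/2$, and put $\theta_i=w^i_1/w_1\in[-1/5,1/5]$. For $|\tau|\le1$ and $|\beta|\le1/2$, the choice $\alpha=(\tau-\beta)/w_1$ is admissible in (3.4). It gives

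$$P_\nu(\tau,w)=\sum_{i=1}^d L^0_i(w)\,P_\nu(\theta_i\tau+(1-\theta_i)\beta,\,w^i)+o(1). \tag{3.5}$$

Let $\tau$ and $\eta>0$ be rational with $-1\le\tau<\tau+d\eta\le1$. At the point $(\tau,0)$, apply to (3.5) the $d$ difference operators in $(\tau,\beta)$ with steps

$$\bigl(\eta,\ -\eta\theta_i/(1-\theta_i)\bigr),\qquad i=1,\dots,d.$$

All points involved have $|\beta|\le d\eta/4\le1/2$. The $i$-th operator annihilates the $i$-th summand. Hence the ordinary difference $\Delta_\eta^dP(\tau)\in W^m$ vanishes for $w_1\ge1/2$, and by rigidity it is zero.

Thus on each grid $l^{-1}Z\cap[-1,1]$, $l\ge d$, the map $P$ agrees with a polynomial of degree less than $d$. Comparison with a common refinement shows that these polynomials coincide. □

**Theorem 3.1.** (Duality Gap Theorem.) Let $\mathscr D\subset R^n$, $n\ge2$, have nonempty interior, and let $V$ be any finite-dimensional space of continuous functions on $\mathscr D$. For every $q\ge3$ and $\rho>0$ there are a V.Q.F.P. on $\mathscr D$, with $f_1,f_2$ affine, and an $\varepsilon>0$ such that

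$$y=(0,0,-\rho,\dots,-\rho)\in S\qquad\text{and}\qquad y+\varepsilon\mathbf 1\notin U_V.$$

In particular, a whole neighbourhood of $y$ misses $I$.

Proof. Choose a box $Q\subset\mathscr D$ on which $V$ is rigid, and take the coordinates of Lemma 3.3. Put

$$f_1=v,\qquad f_2=w_1,\qquad f_3=\dots=f_q=-\rho\,\frac{1+v^2+vw_1+w_1^2}{1+v^2+w_1^2}. \tag{3.6}$$

This is a V.Q.F.P., and $f_3>-\rho$ exactly where $vw_1<0$. Hence $y=F(0,0)$ belongs to $U$, and so to $S$.

Suppose that for every $\varepsilon>0$ some $p^\varepsilon\in\mathscr D_V^*$ has $\Phi(p^\varepsilon)\le y+\varepsilon\mathbf 1$. Fix a box in $Q$ on which $vw_1<0$. For small $\varepsilon$, the functions $p_3^\varepsilon,\dots,p_q^\varepsilon$ are nonpositive on it. By (i) and (ii), the pair $(p_1^\varepsilon,p_2^\varepsilon)$ cannot vanish identically there.

Normalize this pair in the maximum norm on $Q$, and let $\varepsilon\to0$ along a convergent subsequence. By (i) and (1.3), the limit is a nonzero solution $p$ of (3.1) on $Q$, with $m=2$, $t_1=v$, $t_2=w_1$.

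The polynomial $P$ of Lemma 3.3 satisfies the same inequalities for rational $t_1=\tau\in[-1,1]$. Let $\tau^sc$ be its lowest nonzero term. Divide by $|\tau|^s$ and let $\tau\to0$ from either side. It follows that $t_1^sc$ solves (3.1), contrary to Lemma 3.2. □

**Remark.** A feasible set of dimension at least two without interior points is treated in its affine hull. Further, if $\mathscr D$ is bounded, subtract $\eta(v^2+|w|^2)$ from $f_1$ and $f_2$. Then $y$ becomes an efficient value, not only a weakly efficient one. For small $\eta>0$ the conclusion persists with $\varepsilon/2$ in place of $\varepsilon$.

### 4. MULTIPLIERS DEPENDING ON THE OBJECTIVE VALUES

We now fix a space $\mathscr V$ of functions on $R^q$ and use the multipliers

$$V=\mathscr V\circ F=\{P\circ F\mid P\in\mathscr V\}.$$

We say that $F$ has *no plateaus* if no nonconstant $f_k$ is constant on a nonempty relatively open subset of $\mathscr D$. Every V.Q.F.P. has this property. Below, $C$ denotes absolute constants.

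**Lemma 4.1.** Let $j\ge1$ be odd. There is a space $H$ of $C^j$ functions on $R$, with $\dim H\le Cq^4$, having the following property. For every $a\in R$ there is a function $\pi_a$, the sum of a member of $H$ and a polynomial of degree at most $j+1$, such that $\pi_a(a)=0$ and

$$-\frac1q\le\frac{\pi_a(x)}{(x-a)^{j+1}}<0\quad(x>a),\qquad\quad \frac{\pi_a(x)}{(x-a)^{j+1}}\ge1\quad(x<a). \tag{4.1}$$

Proof. Put $\delta=1/(3q)$. By Lemma 6.1 there is a continuous curve $\gamma:R\to R^N$, $N\le Cq^4$, with

$$(1-\delta)|x-a|\le|\gamma(x)-\gamma(a)|^2\le(1+\delta)|x-a|\qquad\forall x,a\in R. \tag{4.2}$$

The function

$$g_a(x)=(1-2\delta)(x-a)-|\gamma(x)-\gamma(a)|^2$$

is a linear combination of $1$, $x$, $|\gamma(x)|^2$ and the coordinates of $\gamma(x)$. The quotient $g_a(x)/(x-a)$ lies in $[-3\delta,-\delta]$ for $x>a$, and is at least $2-3\delta\ge1$ for $x<a$.

Let $H$ be spanned by fixed $j$-fold primitives of $|\gamma|^2$ and of the coordinates of $\gamma$. Then

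$$\pi_a(x)=j(j+1)\int_a^x(x-z)^{j-1}g_a(z)\,dz$$

has the required form. With $t=x-a\ne0$,

$$\frac{\pi_a(x)}{t^{j+1}}=\int_0^1 j(j+1)\,\theta(1-\theta)^{j-1}\,\frac{g_a(a+\theta t)}{\theta t}\,d\theta .$$

The weight is nonnegative and has integral one, so (4.1) follows. □

**Theorem 4.1.** (Strong Duality Principle.) For every $q\ge2$ and every odd $j\ge1$ there is a space $\mathscr V$ of $C^j$ functions on $R^q$ with

$$\dim\mathscr V\le(j+2)^{q-1}+Cq^5(j+2)^{q-2} \tag{4.3}$$

having the following property. For every $n$, every $\mathscr D$ and every continuous $F$ without plateaus, the multipliers $V=\mathscr V\circ F$ give $U_V=U$, and hence $S=M=I$.

Proof. Put $m=q-1$. Let $\mathscr V$ be spanned by the products $\varphi_1(u_1)\cdots\varphi_m(u_m)$ in which at most one factor is taken from $H$ and all other factors are polynomials of degree at most $j+1$. Its dimension is at most $(j+2)^m+m(j+2)^{m-1}\dim H$, which gives (4.3).

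Let $y\in U$. If $f_k\equiv y_k$ for some $k$, take $p_k=1$, one other component $-1$, and the rest zero. Suppose therefore that this does not occur. With $t_k=u_k-y_k$, put

$$P_k(u)=\pi_{y_k}(u_k)\prod_{i\le m,\ i\ne k}t_i^{\,j+1}\quad(k\le m),\qquad P_q=-\sum_{k\le m}P_k, \tag{4.4}$$

and $p=P\circ F$. Condition (i) holds with equality. The common zero set of $p$ is the union of the sets $\{f_k=y_k\}$, $k\le m$. These are closed and have empty interior in $\mathscr D$, so (ii) holds.

Since $j+1$ is even, (4.1) gives (1.3) for $k\le m$. Now let $u=F(x)$ and $u_q>y_q$. As $y\in U$, one of $t_1,\dots,t_m$ is nonpositive. If one of them is zero, then $P_q(u)=0$. Otherwise one is negative, and

$$\sum_{k\le m}\frac{\pi_{y_k}(u_k)}{t_k^{\,j+1}}\ge1-\frac{m-1}{q}>0 .$$

Multiplying by $\prod_{i\le m}t_i^{\,j+1}>0$ gives $P_q(u)<0$. Thus $y\in U_V$, and Theorem 1.1 completes the proof. □

### 5. THE LEAST NUMBER OF MULTIPLIERS

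Call $\mathscr V$ *exact* if the multipliers $\mathscr V\circ F$ give $S\subset I$ for every V.Q.F.P. with $q$ objectives on a bounded polytope. This asks much less than Theorem 4.1 provides. For an integer $j\ge0$, let $\kappa(q,j)$ be the least dimension of an exact space of $C^j$ functions on $R^q$.

In the following lemmas, $V$ is a finite-dimensional space of $C^j$ functions on a box. If the box is $J\times B$ with $J\subset R$, write $\partial$ for differentiation in the first variable and put

$$V_a^s=\{p\in V\mid \partial^ip(a,\cdot)=0\ \ \forall i<s\}\qquad(0\le s\le j+1),$$

$$G_a^s(V)=\{\partial^sp(a,\cdot)\mid p\in V_a^s\}\qquad(0\le s\le j).$$

Thus $G_a^0(V)$ is the slice at $a$, and

$$\dim V=\dim V_a^{j+1}+\sum_{s=0}^j\dim G^s_a(V). \tag{5.1}$$

We begin with a form of the classical Wronskian argument.

**Lemma 5.1.** For all $a$ in a dense open subset of $J$:

(a) $G_a^j(V)\subset\dots\subset G_a^0(V)$;

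(b) if $V$ is rigid and $V_a^{j+1}\ne0$, then $G_a^j(V)\ne0$.

Proof. The dimensions of the spaces $V_a^s$ are upper semicontinuous, hence locally constant on a dense open set. Work in an open interval on which they are all constant.

Let $1\le s\le j$. Locally, $V_a^s$ is the kernel of a matrix of constant rank whose entries are $C^1$ in $a$. Each of its members therefore lies on a $C^1$ curve $a\mapsto p_a\in V_a^s$. Differentiating $\partial^ip_a(a,\cdot)=0$ with respect to $a$ gives

$$\partial^i\dot p_a(a,\cdot)=-\partial^{i+1}p_a(a,\cdot),\qquad i<s. \tag{5.2}$$

Hence $\dot p_a\in V_a^{s-1}$ and $\partial^sp_a(a,\cdot)\in G_a^{s-1}(V)$. This proves (a).

Suppose $G_a^j(V)=0$. Then $V_a^j=V_a^{j+1}$ on the whole interval. For $j\ge1$, (5.2) with $s=j$ shows that $\dot p_a\in V_a^j$ for every such curve. By uniqueness for linear differential equations, $V_a^j$ does not depend on $a$. For $j=0$ this is trivially true. The members of $V_a^{j+1}$ thus vanish on every slice over the interval, and by rigidity they are zero. This proves (b). □

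A function on a box $Q\subset R^m$ is *flat on* the hyperplane $u_i=a$ if its derivatives $\partial_i^s$, $0\le s\le j$, vanish on the part of that hyperplane in $Q$. It is *flat at* $y$ if it is flat on all $m$ hyperplanes $u_i=y_i$.

**Lemma 5.2.** Let $V$ be rigid on $Q\subset R^m$. Suppose that the points at which some nonzero member of $V$ is flat are dense in a sub-box. Then $\dim V\ge(j+2)^m$.

Proof. We use induction on $m$. For $m=0$ the hypothesis says only that $V\ne0$.

Let $m\ge1$. The set of points in question is closed, because the unit sphere of $V$ is compact. Restriction to a sub-box is injective. By Lemma 3.1 we may therefore assume that this set is all of $Q=J\times B$, and that the slices are rigid for a residual set of $a\in J$.

Let $Z$ be a countable dense subset of $B$. For $z=(z_2,\dots,z_m)\in Z$, let $V(z)$ consist of the members of $V$ that are flat on the hyperplanes $u_i=z_i$, $i\ge2$. Choose $a$ so that its slice is rigid and Lemma 5.1 applies to $V$ and to every $V(z)$. For each $z\in Z$ there is a nonzero $p_z\in V(z)_a^{j+1}$. Hence

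$$0\ne G_a^j(V(z))\subset G_a^0(V(z))\cap G_a^j(V).$$

The members of $G^0_a(V(z))$ are flat at $z$. Moreover, $G_a^j(V)$ lies in the slice at $a$, so it is rigid and consists of $C^j$ functions. By induction $\dim G_a^j(V)\ge(j+2)^{m-1}$. By Lemma 5.1(a), the same bound holds for every $G_a^s(V)$.

By rigidity, each set $\{b\in J\mid p_z(b,\cdot)=0\}$ is closed and nowhere dense. Choose $b$ outside all these sets and with a rigid slice. The induction hypothesis applies to the slice of $V_a^{j+1}$ at $b$, so $\dim V_a^{j+1}\ge(j+2)^{m-1}$. Now add the $j+2$ terms of (5.1). □

Call a box *prepared* if $V$ is rigid on it and, in each coordinate direction, the slices are rigid for a residual set of values. By repeated use of Lemma 3.1, every box contains a prepared one. An interior point $y$ of a prepared box is *generic* if, in each direction $i$, the slice at $y_i$ is rigid and Lemma 5.1(a) holds at $y_i$. The generic points form a residual set.

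Suppose that a tuple $p$ of members of $V$ is not flat at a generic point $y$. Take a hyperplane $u_i=y_i$ on which it is not flat, and the least $s\le j$ for which $\partial_i^sp$ does not vanish identically there. Taylor's formula gives, with the other variables fixed,

$$p(u)/t_i^s\to c\qquad\text{as } t_i=u_i-y_i\to0. \tag{5.3}$$

By Lemma 5.1(a), $c$ is a nonzero tuple of members of the rigid slice at $y_i$.

**Lemma 5.3.** Let $V$ be rigid on a box in $R^m$, $m\ge2$. If $\Sigma(y)$ has a nonzero solution in $V^m$ for every $y$ in a sub-box, then $\dim V\ge(j+2)^m$.

Proof. Restrict to a prepared box inside that sub-box, and let $y$ be generic. If a solution were not flat at $y$, then $t_i^sc$ from (5.3) would solve $\Sigma(y)$, contrary to Lemma 3.2. Thus the solution has a nonzero component flat at $y$, and Lemma 5.2 applies. □

**Theorem 5.1.** (Lower Bound Theorem.) For all $q\ge3$ and $j\ge0$,

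$$\kappa(q,j)\ge(j+2)^{q-1}.$$

Proof. Let $\mathscr V$ be an exact finite-dimensional space of $C^j$ functions. Choose a prepared box $Q\subset(-\infty,-1]^q$ of diameter at most $1/3$. For $y\in\operatorname{int}Q$, call $u\in Q$ *mixed* if $t=u-y$ has both a positive and a negative coordinate.

(1) *Test programs.* On the polytope

$$\mathscr D=\{(x,\lambda)\in[-1,1]^q\times R^q_+\mid\textstyle\sum\lambda_k=1\}$$

consider the objectives

$$f_k(x,\lambda)=y_k+\frac{x_k-\langle\lambda,x\rangle}{1+|x|^2+|\lambda|^2},\qquad k=1,\dots,q. \tag{5.4}$$

Since $y_k\le-1$, the numerators over the common denominator are concave, so this is a V.Q.F.P. We have $\sum\lambda_k(f_k-y_k)=0$ and $F(0,\lambda)=y$. Hence $y\in S$.

Every mixed point $y+t$ is a value of $F$. Indeed, choose $\lambda$ in the simplex with $\langle\lambda,t\rangle=0$. Since $|t|\le1/3$, there is a $\theta\in(0,3]$ with $\theta=1+\theta^2|t|^2+|\lambda|^2$. Then $F(\theta t,\lambda)=y+t$.

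By exactness and (1.4), for every $\varepsilon>0$ there is a $P^\varepsilon\in\mathscr V^q$ such that $P^\varepsilon\circ F$ is dual feasible and $\Phi(P^\varepsilon\circ F)\le y+\varepsilon\mathbf 1$. The set $F^{-1}(\operatorname{int}Q)$ is nonempty and open in $\mathscr D$, so (ii) shows that $P^\varepsilon\ne0$ on $Q$. Normalize on $Q$ and pass to a limit. We obtain a tuple $P$, nonzero on $Q$, such that at every mixed point

$$\sum_k P_k\ge0,\qquad P_k\le0\ \text{ if }t_k>0. \tag{5.5}$$

(2) *An alternative at generic points.* Let $y$ be generic, and suppose that $P$ is not flat at $y$. Take $i,s,c$ as in (5.3), numbering the coordinates so that $i=q$. Then $t_q^sc$ satisfies (5.5) at the mixed points with $t_q\ne0$.

Put $c'=(c_1,\dots,c_{q-1})$. If $c'=0$, the points with $t_q>0>t_1$ give $c_q=0$ on a sub-box, and so $c=0$. Therefore $c'\ne0$.

Suppose that $s$ is odd. For $k<q$ choose $l\ne k,q$, which is possible since $q\ge3$. Points with $t_k>0>t_l$ are mixed for either sign of $t_q$. Thus $c_k$ vanishes at them, and hence everywhere. This gives $c'=0$, so $s$ must be even.

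Taking $t_q<0$ now shows that $c_k\le0$ where $t_k>0$, for $k<q$. Taking $t_q>0$ shows that $\sum_{k<q}c_k\ge-c_q\ge0$ wherever one of $t_1,\dots,t_{q-1}$ is negative. Thus $c'$ solves $\Sigma(y_1,\dots,y_{q-1})$.

(3) *Counting.* Let $E_0$ be the closed set of $y\in Q$ at which some member of $\mathscr V$, nonzero on $Q$, is flat. For $i=1,\dots,q$, let $E_i$ be the set of $y\in Q$ for which the system $\Sigma((y_k)_{k\ne i})$ has a nonzero solution with components in the slice at $u_i=y_i$.

Each $E_i$ is a countable union of closed sets. To see this, require the solution to have maximum norm one on the slice and to be the restriction of a tuple of norm at most $l$ on $Q$, for $l=1,2,\dots$

By step (2), the sets $E_0,\dots,E_q$ cover all generic points. By Baire's theorem one of them contains a box. If it is $E_0$, Lemma 5.2 gives $\dim\mathscr V\ge(j+2)^q$. If it is $E_i$ with $i\ge1$, choose a rigid slice in direction $i$ through the interior of that box. By Lemma 5.3 this slice has dimension at least $(j+2)^{q-1}$. □

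Combining Theorems 4.1 and 5.1 with the evident inequality $\kappa(q,j)\le\kappa(q,j+1)$, we obtain

**Corollary.** Let $q\ge3$. For odd $j$,

$$1\le\frac{\kappa(q,j)}{(j+2)^{q-1}}\le1+\frac{Cq^5}{j+2}.$$

In particular, $\kappa(q,1)$ equals $3^q$ up to a factor polynomial in $q$. For fixed $q$, $\kappa(q,j)\sim j^{q-1}$ as $j\to\infty$. Exact finite-dimensional spaces exist in every class $C^j$ with $j$ finite, but not in $C^\infty$.

**Remark.** The assumption $q\ge3$ is needed. The proof of Theorem 2.1, with $f_k-y_k$ in place of $g_k$, shows that the affine functions on $R^2$ form an exact space.

For fixed even $j$, our bounds place the base of the exponential growth in $q$ only between $j+2$ and $j+3$. Theorem 3.1 does not bound the size of the gap in terms of $\dim V$ alone. Theorem 4.1 counts dual parameters and makes no claim about the cost of evaluating $\Phi$.

### 6. APPENDIX: A QUASI-HELIX

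The existence of the curve below is due to Kahane [10]. We include a proof, grouping scales in the manner of Assouad [11], without optimizing the dimension.

**Lemma 6.1.** For $0<\delta<1$ there is a continuous curve $\gamma:R\to R^N$, $N\le C\delta^{-4}$, satisfying (4.2).

Proof. Let $0<h<1$ and $L=\lceil h^{-2}\rceil$. For integers $k$ put

$$z_k(x)=e^{-kh/2}\bigl(\exp(\mathrm i\,e^{kh}x)-1\bigr).$$

If $t=|x-a|>0$ and $s_k=\log t+kh$, then

$$|z_k(x)-z_k(a)|^2=t\,g(s_k),\qquad g(s)=e^{-s}(2-2\cos e^s).$$

We have $0\le g(s)\le4e^{-|s|}$, $|g'|\le6$ and $\int_Rg=\pi$. The oscillation of $g$ on $[s,s+h]$ is therefore $O(\min(h,e^{-|s|}))=O(\sqrt h\,e^{-|s|/2})$. Consequently, uniformly in $t$,

$$h\sum_kg(s_k)=\pi+O(\sqrt h). \tag{6.1}$$

Let $\gamma$ have the $L$ complex coordinates

$$\gamma_l=\sqrt{h/\pi}\sum_{k\equiv l\ (\mathrm{mod}\ L)}z_k,\qquad l=0,\dots,L-1.$$

The series converge absolutely, by the above estimates with $a=0$. In the expansion of $|\gamma(x)-\gamma(a)|^2$, the diagonal terms sum to $t(1+O(\sqrt h))$ by (6.1). Since $|s_k|+|s_{k+\nu L}|\ge|\nu|/h$, the remaining terms have total modulus at most

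$$\frac{4ht}{\pi}\sum_k\sum_{\nu\ne0}e^{-(|s_k|+|s_{k+\nu L}|)/2}\le\frac{4ht}{\pi}\sum_ke^{-|s_k|/4}\sum_{\nu\ne0}e^{-|\nu|/(4h)}=O(ht).$$

Taking $h$ to be a sufficiently small absolute multiple of $\delta^2$ gives (4.2) with $N=2L\le C\delta^{-4}$. Continuity follows from (4.2). □
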